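\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\p}{{\mathbf P}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kl}{{\mathcal K}_\lambda}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Ensemble Reachability by Multiplication Feedback\\ and the Rank-One Locus of the Input Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
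\maketitle

\begin{abstract}
Let $(A,B)$ be a continuous, pointwise reachable family of complex linear systems over a compact set $\p\subset\C$. Sch\"onlein and Wirth showed that a continuous parameter-dependent state feedback makes the family uniformly ensemble reachable if the Hermite indices are constant and $\p$ has empty interior and connected complement. We remove the hypothesis on the indices and impose the topological one only on the set where $B$ has rank one. In particular, $\p$ is arbitrary if $B$ has rank at least two everywhere. The feedback can be chosen to be exponentially stabilizing, and no weaker condition on the rank-one set alone suffices. If parameter-dependent input transformations are also admitted, every pointwise reachable family with at least two inputs can be made uniformly ensemble reachable. As a consequence, continuous uniformly ensemble reachable systems exist over a disc, where real-analytic ones are known not to exist.
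\end{abstract}

\section{Introduction}

In ensemble control, one input signal has to steer all members of a parameter-dependent family of systems at once. For linear families this is a problem of polynomial approximation. Its solvability depends on the spectra of the system matrices and on the topology of the parameter set, cf.~\cite{DLJ,DS,HS14,SH16}. Parameter sets with interior points are a particular difficulty. Over such sets, Dirr and Sch\"onlein \cite{DS} excluded uniform ensemble reachability for single-input systems, and Chen \cite{Chen} excluded it for real-analytic systems with any number of inputs.

Parameter-dependent feedback has long been used for pole shifting, cf.~\cite{BKU,HautusSontag,SontagWang,VW}. Sch\"onlein \cite{S} used it to produce ensemble reachability. He treated Jordan arcs and constant Kronecker indices, and allowed transformations of the state and the input. Sch\"onlein and Wirth \cite{SW} obtained the conclusion by state feedback alone, for constant Hermite indices and parameter sets with empty interior and connected complement. We show that no condition on structure indices is needed, and that the topology of the parameter set has to be restricted only where the input matrix has rank one.

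After fixing notation and describing the results, we collect facts on planar sets and on pole placement in Section~\ref{sec:prelims}. Section~\ref{sec:feedback} contains the main theorem. Section~\ref{sec:sharp} shows in which sense its hypothesis is optimal and treats input transformations. Open questions are listed in Section~\ref{sec:conclusions}. The approximation result on which the constructions rest is proved in the Appendix, Section~\ref{sec:appendix}, independently of Sections~\ref{sec:feedback} and~\ref{sec:sharp}.

\subsection*{Setting and Notation}

Throughout, $\p\subset\C$ is nonempty and compact. We write $C(\p)$, $C_n(\p)$ and $C_{n,m}(\p)$ for the spaces of continuous functions on $\p$ with values in $\C$, $\C^n$ and $\C^{n\times m}$. The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$, and the corresponding supremum norms over $\p$ by $\|\cdot\|$. Products, inverses and adjoints of matrix functions are taken pointwise. For an open set $Q\subset\C$, the space $C_c(Q)$ consists of the continuous functions on $\C$ with compact support in $Q$. A set is \emph{residual} if it contains a countable intersection of dense open sets. By Baire's theorem, a residual subset of an open or closed subset of a Banach space is dense in it.

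A pair $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ defines the systems
\begin{equation}\label{eq:sys}
\tfrac{\partial}{\partial t}x(t,\theta)=A(\theta)x(t,\theta)+B(\theta)u(t),
\qquad
x(t+1,\theta)=A(\theta)x(t,\theta)+B(\theta)u(t),
\end{equation}
in which the input $u(t)\in\C^m$ does not depend on $\theta$. A \emph{multiplication feedback} $K\in C_{m,n}(\p)$ replaces $u(t)$ by $K(\theta)x(t,\theta)+u(t)$, and hence $(A,B)$ by $(A+BK,B)$.

\begin{definition}
The pair $(A,B)$ is
\begin{enumerate}
\item[(i)] \emph{pointwise reachable} if $(A(\theta),B(\theta))$ is reachable for each $\theta\in\p$;
\item[(ii)] \emph{uniformly ensemble reachable} if the states $x(T,\cdot)$ that can be reached from $x(0,\cdot)=0$ in finite time are dense in $C_n(\p)$.
\end{enumerate}
\end{definition}

For both systems in \eqref{eq:sys}, property (ii) holds if and only if
\begin{equation}\label{eq:kalman}
\mathcal R(A,B):=\overline{\operatorname{span}}\,\{A^kBv \mid k\ge0,\ v\in\C^m\}=C_n(\p),
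\end{equation}
see \cite[Theorem~3.1.1]{Triggiani} and \cite[Theorem~1]{SH16}. It is invariant under continuous changes of basis in the state space. By Tietze's theorem it passes to nonempty compact subsets of $\p$, and so it implies (i).

For a compact set $X\subset\C$, the \emph{hull} $\widehat X$ is the union of $X$ and the bounded components of $\C\setminus X$.

\begin{definition}
\begin{enumerate}
\item[(i)] A \emph{Lavrentiev set} is a compact, possibly empty, subset of $\C$ with empty interior and connected complement.
\item[(ii)] The \emph{rank-one locus} of $B$ is $Z_B:=\{\theta\in\p\mid\rank B(\theta)=1\}$.
\item[(iii)] A tuple $\lambda=(\lambda_1,\dots,\lambda_n)$ of functions in $C(\p)$ is \emph{admissible} if each $\lambda_i$ is injective and the hulls of $\lambda_1(\p),\dots,\lambda_n(\p)$ are pairwise disjoint.
\end{enumerate}
\end{definition}

If $(A,B)$ is pointwise reachable, then $B$ vanishes nowhere, so $Z_B$ is compact. Admissible tuples exist for every $\p$: take $\lambda_i(\theta)=c_i+\rho\theta$ with distinct $c_i\in\C$ and small $\rho>0$. The feedbacks that assign a tuple $\lambda$ form the closed set
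\[
\Kl:=\Big\{K\in C_{m,n}(\p)\ \Big|\ \det(zI-A-BK)=\prod_{i=1}^n(z-\lambda_i)\Big\}.
\]

\subsection*{Novelty and main contribution}

In this terminology, \cite[Theorem~3.13]{SW} says the following. If $(A,B)$ is pointwise reachable, its Hermite indices are constant and $\p$ is a Lavrentiev set, then $(A+BK,B)$ is uniformly ensemble reachable for some $K$. For intervals, \cite[Theorem~4.5]{SW} replaces the condition on the indices by the existence of a constant vector $v$ such that $Bv$ vanishes nowhere.

\medskip
\textit{State feedback.} Our main result, Theorem~\ref{thm:main}, assumes only that $(A,B)$ is pointwise reachable and that $Z_B$ is a Lavrentiev set. It states that, for every admissible $\lambda$, the set $\Kl$ is nonempty and a residual subset of it yields uniform ensemble reachability. This contains both results just quoted. It also applies to circles, discs and all other compact planar sets whenever, for instance, $\rank B\ge2$ outside a finite set. By Theorem~\ref{thm:sharp}, the hypothesis cannot be weakened as a condition on the set $Z_B$.

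\medskip
\textit{Feedback equivalence.} Theorem~\ref{thm:equiv} characterizes the pairs that become uniformly ensemble reachable under feedback combined with a continuous invertible input transformation. They are exactly the pointwise reachable pairs for which $m\ge2$ or $\p$ is a Lavrentiev set.

\medskip
\textit{Two-dimensional parameter sets.} The question addressed in \cite{Chen} is whether controllable linear ensembles exist over multidimensional parameter spaces, and the answer given there for real-analytic data is negative. For continuous data and planar parameter sets the answer is positive. By Corollary~\ref{cor:scalar}, the scalar system $\dot x=\theta x+u_1+g(\theta)u_2$ is uniformly ensemble reachable for a residual set of $g\in C(\p)$, whatever $\p$ is.

\section{Preliminaries}\label{sec:prelims}

The material in this section is known in substance. Short proofs are included for the versions we need.

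\subsection{Compact sets in the plane}

We use two classical theorems about a compact set $X\subset\C$. By \emph{Mergelyan's theorem} \cite[Ch.~III]{Gaier}, if $\C\setminus X$ is connected, then every function that is continuous on $X$ and holomorphic in its interior is a uniform limit of polynomials on $X$. By \emph{Borsuk's criterion} \cite[Ch.~VI]{HW}, the set $\C\setminus X$ is connected if and only if every continuous map $X\to\C\setminus\{0\}$ is null-homotopic.

\begin{lemma}\label{lem:plane}
\begin{enumerate}
\item[(i)] A finite union of pairwise disjoint compact sets with connected complements has connected complement.
\item[(ii)] Closed subsets of a Lavrentiev set, and its images under continuous injective maps into $\C$, are Lavrentiev sets.
\end{enumerate}
\end{lemma}

\begin{proof}
Borsuk's criterion gives (i). Together with invariance of domain it also gives the claim on images. If $Z$ is a closed subset of a Lavrentiev set $X$, then $\C\setminus Z$ contains the dense connected set $\C\setminus X$ and is therefore dense and connected.
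\end{proof}

\subsection{Pole placement and diagonalization}

\begin{lemma}\label{lem:frame}
\begin{enumerate}
\item[(i)] If $G\in C_{k,l}(\p)$ vanishes nowhere, then there is a $v\in C_l(\p)$ such that $Gv$ vanishes nowhere.
\item[(ii)] Every nowhere vanishing $x\in C_l(\p)$ is the first column of an invertible element of $C_{l,l}(\p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $c:=\min_\p|G|^2>0$. Choose a smooth function $H$ on $\C$, with values in the Hermitian $l\times l$ matrices, such that $\|H-G^*G\|<c/2$. The Hermitian matrices with a multiple eigenvalue form a finite union $\mathcal D$ of submanifolds of real codimension at least three \cite{vNW}. Hence $\{D-H(z)\mid D\in\mathcal D,\ z\in\C\}$ is a null set in the space of Hermitian matrices. After adding a small constant matrix to $H$, we may thus assume that $H(z)$ has simple eigenvalues for all $z\in\C$.

The eigenspaces of $H$, ordered by decreasing eigenvalue, form line bundles over $\C$. These are trivial since $\C$ is contractible. So there are continuous orthonormal eigenvectors $v_1,\dots,v_l$, and on $\p$ we have
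\[
|Gv_1|^2>v_1^*Hv_1-c/2>|G|^2-c\ge0 .
\]

(ii) Apply this construction to $G=x^*$. Since $x^*v_1$ has no zeros, $(x,v_2,\dots,v_l)$ is invertible.
\end{proof}

Passing from Lemma~\ref{lem:frame} to pole placement is a standard induction for systems over rings, see \cite{Eising}, \cite[Theorem~3]{BKU} and also \cite{HautusSontag,VW}.

\begin{proposition}\label{prop:poles}
If $(A,B)$ is pointwise reachable, then $\Kl\ne\emptyset$ for all $\lambda_1,\dots,\lambda_n\in C(\p)$.
\end{proposition}

\begin{proof}
We use induction on $n$, for all $m$ at once. For $n=1$ take $K=(\lambda_1-A)B^*/|B|^2$. Let $n\ge2$. By Lemma~\ref{lem:frame} we may assume, after a change of basis, that $Bv=e_1$ for some $v\in C_m(\p)$. Let $(c,A')$ and $B'$ consist of the last $n-1$ rows of $A$ and $B$, where $c$ is a column. If, at some parameter, a left eigenvector $w$ of $A'$ annihilated $c$ and $B'$, then $(0,w)$ would be a left eigenvector of $A$ annihilating $B$. By the Hautus test, $(A',(c,B'))$ is therefore pointwise reachable.

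By induction there are continuous $k$ and $K'$ such that $F':=A'+ck+B'K'$ has characteristic polynomial $\prod_{i\ge2}(z-\lambda_i)$. Then
\[
T:=\begin{pmatrix}1&k\\0&I\end{pmatrix}
\quad\text{satisfies}\quad
T^{-1}\big(A+B(0,K')\big)T=\begin{pmatrix}*&*\\c&F'\end{pmatrix},\qquad T^{-1}Bv=e_1 .
\]
An additional feedback $vrT^{-1}$ with $r\in C_{1,n}(\p)$ adds $r$ to the first row of this block matrix. Choose $r$ so that this row becomes $(\lambda_1,0,\dots,0)$.
\end{proof}

Let $\lambda$ be admissible. For $K\in\Kl$, the spectral projections of $A+BK$ are
\[
\Pi_i^K:=\prod_{j\ne i}\frac{A+BK-\lambda_jI}{\lambda_i-\lambda_j}\in C_{n,n}(\p),\qquad i=1,\dots,n.
\]
They have rank one and depend continuously on $K$. For $f\in C_n(\p)$ put
\begin{equation}\label{eq:d}
d_{i,f}(K):=\inf_{p\in\C[z]^m}\big\|\Pi_i^K\big(f-B\,p(\lambda_i)\big)\big\| .
\end{equation}
Part (ii) of the next lemma is the separation of spectral components by polynomial approximation that is used in \cite{DS,SW}.

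\begin{lemma}\label{lem:modes}
Let $\lambda$ be admissible and $K\in\Kl$.
\begin{enumerate}
\item[(i)] There is an invertible $T\in C_{n,n}(\p)$ with $T^{-1}(A+BK)T=\diag(\lambda_1,\dots,\lambda_n)$.
\item[(ii)] If $d_{i,f}(K)=0$ for all $i$ and all $f$ in a dense subset of $C_n(\p)$, then $(A+BK,B)$ is uniformly ensemble reachable.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lemma~\ref{lem:frame}\,(i) provides nowhere vanishing eigenvectors $\Pi_i^Kv_i$. Take them as the columns of $T$.

(ii) Fix $i$ and $q\in\C[z]$. By Lemma~\ref{lem:plane}\,(i) and Mergelyan's theorem, there are polynomials $q_k$ that converge uniformly to $q$ on the hull of $\lambda_i(\p)$ and to $0$ on the other hulls. Then
\[
q_k(A+BK)=\sum_j q_k(\lambda_j)\Pi_j^K\longrightarrow q(\lambda_i)\Pi_i^K .
\]
Hence $\mathcal R(A+BK,B)$ contains $\Pi_i^KBp(\lambda_i)$ for all $p\in\C[z]^m$. It thus contains $f=\sum_i\Pi_i^Kf$ for all $f$ in a dense set.
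\end{proof}

\section{Multiplication feedback on compact planar sets}\label{sec:feedback}

Consider a system in diagonal form. By Lemma~\ref{lem:modes}, it is enough that each row of $B$ has a density property, and by Proposition~\ref{prop:approx} in the Appendix this can be enforced by a small perturbation of the row in a linearly independent direction. Feedback does not change $B$. It does change the left eigenvectors, and thereby the rows of $B$ in the new diagonal form. The freedom to move eigenvectors while the eigenvalues stay fixed was described for a single system by Moore \cite{Moore}. We need a parameter-dependent version that tolerates changes in the rank of $B$.

\begin{lemma}\label{lem:eigenvector}
Let $\lambda$ be admissible and $A=\diag(\lambda_1,\dots,\lambda_n)$. Let $B\in C_{n,m}(\p)$ have rows $b_1,\dots,b_n$, where $b_1$ vanishes nowhere. Let $X\subset\p$ be a compact set on which $\rank B\ge2$. Then there are $y\in C_{1,n}(\p)$ and $c>0$ with the following properties.
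\begin{enumerate}
\item[(a)] The rows $b_1$ and $yB$ are linearly independent at every point of $X$.
\item[(b)] For every $s\in C(\p)$ of sufficiently small norm there is a $K_s\in\Kl$ with
\[
\|K_s\|\le c\|s\|\qquad\text{and}\qquad\Pi_1^{K_s}=e_1(e_1^\top+sy).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $X=\emptyset$, take $y=0$ and $K_s=0$. Otherwise let $E:=I-b_1^*b_1/|b_1|^2$. A row $b$ satisfies $bE(\theta)=0$ if and only if it is a multiple of $b_1(\theta)$. By the rank assumption there is a $\delta>0$ with $\max_j|b_jE|>\delta$ on $X$. Put
\[
\varphi_j:=\max\{|b_jE|-\delta,\,0\},\qquad\Phi:=\diag(\varphi_1,\dots,\varphi_n).
\]
Then $\Phi BE$ vanishes nowhere on $X$. Lemma~\ref{lem:frame}\,(i), applied over $X$ to $(\Phi BE)^*$, and Tietze's theorem give a $v\in C_n(\p)$ such that $v^*\Phi BE$ vanishes nowhere on $X$. Thus $y:=v^*\Phi$ satisfies (a). Moreover, $y_1=0$, and $y_j=0$ wherever $|b_jE|\le\delta$.

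To prove (b), let $w:=e_1^\top+sy$. For $j\ge2$, let $R_j$ be the diagonal matrix whose $l$-th entry is $(\lambda_j-\lambda_l)^{-1}$ for $l\ne j$ and $0$ for $l=j$. Consider
\[
G_j:=\begin{pmatrix}b_j\\wR_jB\end{pmatrix}
=\begin{pmatrix}b_j\\(\lambda_j-\lambda_1)^{-1}b_1+syR_jB\end{pmatrix}.
\]
For $s=0$, this matrix has rank two on the compact set $X_j:=\{\theta\in\p\mid|b_j(\theta)E(\theta)|\ge\delta\}$. For small $\|s\|$, the inverse $(G_jG_j^*)^{-1}$ therefore exists on $X_j$ and is bounded there uniformly in $s$. Define
\[
k_j:=G_j^*(G_jG_j^*)^{-1}\begin{pmatrix}0\\-sy_j\end{pmatrix}\ \text{ on }X_j,
\qquad k_j:=0\ \text{ where }|b_jE|\le\delta .
\]
These two closed sets cover $\p$, and the definitions agree on their intersection. So $k_j\in C_m(\p)$, $\|k_j\|=O(\|s\|)$, and on all of $\p$
\begin{equation}\label{eq:kj}
b_jk_j=0,\qquad wR_jBk_j=-sy_j .
\end{equation}

Set $k_1:=0$, $t_1:=e_1$ and $t_j:=e_j+R_jBk_j$ for $j\ge2$. By \eqref{eq:kj}, for $j\ge2$,
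\[
(\lambda_jI-A)t_j=(I-e_je_j^\top)Bk_j=Bk_j,\qquad wt_j=sy_j+wR_jBk_j=0 .
\]
Also $(\lambda_1I-A)t_1=Bk_1$ and $wt_1=1$. The matrix $T:=(t_1,\dots,t_n)=I+O(\|s\|)$ is invertible for small $s$. Put $K_s:=(k_1,\dots,k_n)T^{-1}$. Then $\|K_s\|=O(\|s\|)$ and $(A+BK_s)t_j=\lambda_jt_j$ for all $j$, so $K_s\in\Kl$. Since $w$ is the first row of $T^{-1}$, we obtain $\Pi_1^{K_s}=t_1w=e_1w$.
\end{proof}

We come to the main result.

\begin{theorem}\label{thm:main}
Let $\p\subset\C$ be nonempty and compact, and let $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ be pointwise reachable. Suppose that
\[
Z_B=\{\theta\in\p\mid\rank B(\theta)=1\}
\]
has empty interior and connected complement in $\C$. Then there is a $K\in C_{m,n}(\p)$ such that $(A+BK,B)$ is uniformly ensemble reachable. More precisely, for every admissible $\lambda$ the set $\Kl$ is nonempty, and the feedbacks with this property are residual in $\Kl$.
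\end{theorem}

\begin{proof}
Fix an admissible $\lambda$. By Proposition~\ref{prop:poles}, $\Kl$ is a nonempty complete metric space. The functions $d_{i,f}$ in \eqref{eq:d} are infima of continuous functions, so the sets $\{K\in\Kl\mid d_{i,f}(K)<1/k\}$ are open. It suffices to show that they are dense. Indeed, we can then intersect them over all $i$, all $k\in\N$ and a countable dense set of functions $f$, and apply Lemma~\ref{lem:modes}\,(ii).

So fix $i$, $f\in C_n(\p)$ and $K_0\in\Kl$. We show that there are $K\in\Kl$ for which $\|K-K_0\|$ and $d_{i,f}(K)$ are both arbitrarily small.

\medskip
\emph{Step 1: Normalization.} We may assume that $i=1$ and, replacing $A$ by $A+BK_0$, that $K_0=0$. A fixed continuous change of basis preserves $Z_B$ and changes the two quantities by bounded factors only. By Lemma~\ref{lem:modes}\,(i) we may therefore assume $A=\diag(\lambda_1,\dots,\lambda_n)$. The first row $b_1$ of $B$ then vanishes nowhere, by pointwise reachability. Finally, we use $\lambda_1(\theta)$ as the new parameter, so that $\lambda_1(\theta)=\theta$. By Lemma~\ref{lem:plane}\,(ii), the rank-one locus is still a Lavrentiev set.

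\medskip
\emph{Step 2: Approximation on $Z_B$.} Let $\eps>0$ and let $f_1$ be the first entry of $f$. Mergelyan's theorem, applied on $Z_B$ to the entries of $f_1b_1^*/|b_1|^2$, gives a $p_0\in\C[z]^m$ such that
\[
h:=f_1-b_1p_0
\]
satisfies $|h|<\eps$ on $Z_B$. Put $h_0:=(1-\eps/|h|)h$ where $|h|\ge\eps$, and $h_0:=0$ elsewhere. Then $h_0\in C(\p)$, $\|h-h_0\|\le\eps$, and $\supp h_0$ is a compact subset of $\C\setminus Z_B$.

\medskip
\emph{Step 3: Approximation off $Z_B$.} Since $\C\setminus Z_B$ is open and connected, it contains a closed, connected, unbounded set $\Gamma\supset\supp h_0$. To obtain one, cover $\supp h_0$ by finitely many closed discs in $\C\setminus Z_B$ and join these, by paths in $\C\setminus Z_B$, to the complement of a large open disc. On $X:=\Gamma\cap\p$ we have $\rank B\ge2$. Let $y$ and $K_s$ be given by Lemma~\ref{lem:eigenvector}.

The set $Y\subset\p$ on which $b_1$ and $yB$ are linearly dependent is disjoint from $\Gamma$. As $\Gamma$ is connected and unbounded, it is also disjoint from $\widehat Y$. By Proposition~\ref{prop:approx}, there are $s\in C(\p)$ of arbitrarily small norm for which some $p_s\in\C[z]^m$ satisfies
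\[
\|h_0-(b_1+syB)p_s\|<\eps .
\]
By Lemma~\ref{lem:eigenvector}\,(b),
\[
\Pi_1^{K_s}\big(f-B(p_0+p_s)\big)
=e_1\Big[(h-h_0)+\big(h_0-(b_1+syB)p_s\big)+sy(f-Bp_0)\Big].
\]
The function $y(f-Bp_0)$ does not depend on $s$. Taking $s$ small enough, we get $d_{1,f}(K_s)<3\eps$ and $\|K_s\|<\eps$.
\end{proof}

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, there is a $K\in C_{m,n}(\p)$ such that $(A+BK,B)$ is uniformly ensemble reachable and $A+BK$ is exponentially stable, uniformly in $\theta$, in continuous and in discrete time. For a pointwise reachable pair, the assumption on $Z_B$ holds in each of the following cases:
\begin{enumerate}
\item[(i)] $\p$ is a Lavrentiev set;
\item[(ii)] $\rank B(\theta)\ge2$ for all but finitely many $\theta\in\p$;
\item[(iii)] the entries of $B$ are polynomials in $\theta$, and some $2\times2$ minor is not the zero polynomial.
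\end{enumerate}
\end{corollary}

\begin{proof}
Choose an admissible $\lambda$ with values in $\{z\mid\operatorname{Re}z<0,\ |z|<1\}$. By Lemma~\ref{lem:modes}\,(i), both $\|e^{t(A+BK)}\|$ and $\|(A+BK)^t\|$ decay exponentially for every $K\in\Kl$. Case (i) follows from Lemma~\ref{lem:plane}\,(ii). In the other two cases $Z_B$ is finite.
\end{proof}

Case (i) alone contains Theorem~3.13, Corollary~3.14 and Theorem~4.5 of \cite{SW}. It also shows that \cite[Theorem~3]{S} holds without constant Kronecker indices and without transformations of state and input.

\begin{remark}
Let $\p$ be the closed unit disc and
\[
A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
B(\theta)=\begin{pmatrix}0&1\\\operatorname{Re}\theta&0\end{pmatrix}.
\]
This pair is pointwise reachable and $Z_B$ is a diameter of $\p$, so Theorem~\ref{thm:main} applies. The Hermite indices are $(0,2)$ on $Z_B$ and $(1,1)$ elsewhere. Thus both additional hypotheses of \cite[Theorem~3.13]{SW} fail. By \cite[Theorem~1.1]{Chen}, no real-analytic pair is uniformly ensemble reachable over a disc. Hence a feedback $K$ as in Theorem~\ref{thm:main} cannot be real-analytic on any open disc in $\p$.
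\end{remark}

\section{Necessary conditions and input transformations}\label{sec:sharp}

The proofs in \cite{SW} reduce the problem to a single input by means of Heymann's lemma. The following lemma shows that this route is confined to Lavrentiev sets. The necessity of an empty interior is due to \cite{DS}; see \cite{DLJ} for further obstructions.

\begin{lemma}\label{lem:single}
If $(A,b)\in C_{n,n}(\p)\times C_n(\p)$ is uniformly ensemble reachable, then $\p$ is a Lavrentiev set.
\end{lemma}

\begin{proof}
The Kalman matrix $R=(b,Ab,\dots,A^{n-1}b)$ is invertible. Given $h\in C(\p)$, there are by \eqref{eq:kalman} polynomials $p_k$ with $p_k(A)b\to hb$. Then $p_k(A)R\to hR$, and so
\begin{equation}\label{eq:hI}
p_k(A)\to hI\quad\text{uniformly on }\p .
\end{equation}

Suppose that $\p$ contains an open disc. Near a point of this disc at which the number of distinct eigenvalues of $A$ is largest, there is a continuous eigenvalue function $\mu$, defined on a closed disc $D$. By \eqref{eq:hI}, $p_k\circ\mu\to h$ uniformly on $D$. The choice $h(\theta)=\theta$ shows that $\mu$ is injective, so $\mu(D)$ has interior points by invariance of domain. Choosing for $h$ an extension of $\bar\mu$, we find that $\bar z$ is a uniform limit of polynomials on $\mu(D)$, which is impossible.

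Suppose next that $a$ lies in a bounded component $G$ of $\C\setminus\p$. Let $\Sigma$ be the compact set $\bigcup_{\theta\in\p}\sigma(A(\theta))$. Using \eqref{eq:hI} for $h(\theta)=(\theta-a)^{\pm1}$, choose polynomials $p,q$ with
\begin{equation}\label{eq:pq}
\|p(A)q(A)-I\|<1,\qquad|\det p(A(\theta))-(\theta-a)^n|<|\theta-a|^n\quad(\theta\in\p).
\end{equation}
Then $|pq-1|<1$ on $\Sigma$, and hence on $\widehat\Sigma$ by the maximum principle. So every zero $\zeta$ of $p$ lies outside $\widehat\Sigma$. For such $\zeta$, the map $\det(A-\zeta I)\colon\p\to\C\setminus\{0\}$ is null-homotopic: move $\zeta$ within $\C\setminus\widehat\Sigma$ until $|\zeta|>\|A\|$, and then shrink $A$ to $0$. Therefore $\det p(A)$ is null-homotopic, and by \eqref{eq:pq} so is $(\theta-a)^n$.

It follows that $(\theta-a)^n=e^{\ell(\theta)}$ on $\p$ for a continuous function $\ell$, which we extend continuously to $\C$. Since $\partial G\subset\p$, the function that equals $e^\ell$ on $G$ and $(z-a)^n$ off $G$ is continuous on $\C$ and has no zeros. Its winding number along large circles is $n\neq0$, a contradiction.
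\end{proof}

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] Let $n,m\ge2$, and let $Z\subset\p$ be compact but not a Lavrentiev set. Then there is a pointwise reachable pair with $Z_B=Z$ such that $(A+BK,B)$ is not uniformly ensemble reachable for any $K\in C_{m,n}(\p)$.
\item[(ii)] Let $(A,B)$ be a pair for which $\ker B(\theta)$ does not depend on $\theta$; for instance, $B$ may be constant or have full column rank everywhere. Then $(A+BK,B)$ is uniformly ensemble reachable for some $K\in C_{m,n}(\p)$ if and only if $(A,B)$ is pointwise reachable and, in addition, $\rank B\ge2$ or $\p$ is a Lavrentiev set.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $A=(e_2,\dots,e_n,0)$ and $B(\theta)=(e_1,\dist(\theta,Z)e_2,0,\dots,0)$. Over $Z$ only the first input acts. By Lemma~\ref{lem:single}, the restriction of $(A+BK,B)$ to $Z$ is never uniformly ensemble reachable.

(ii) Sufficiency follows from Theorem~\ref{thm:main}. Pointwise reachability is necessary because it is invariant under feedback. If the rank is one, then $B(\theta)=b(\theta)v^*$ with a constant vector $v\neq0$. Thus $\mathcal R(A+BK,B)=\mathcal R(A+BK,b)$, and Lemma~\ref{lem:single} applies.
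\end{proof}

The obstruction in (i) disappears if the input may be transformed as well, that is, if the applied control is $K(\theta)x(t,\theta)+S(\theta)u(t)$ with invertible $S(\theta)$. Unlike \cite[Theorem~3]{S}, the next theorem does not require $S$ to be triangular with unit diagonal.

\begin{theorem}\label{thm:equiv}
Let $\p\subset\C$ be nonempty and compact and $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$. The following are equivalent.
\begin{enumerate}
\item[(i)] There are $K\in C_{m,n}(\p)$ and an invertible $S\in C_{m,m}(\p)$ such that $(A+BK,BS)$ is uniformly ensemble reachable.
\item[(ii)] The pair $(A,B)$ is pointwise reachable and, in addition, $m\ge2$ or $\p$ is a Lavrentiev set.
\end{enumerate}
In this case $S$ can be chosen arbitrarily close to $I$, and $K$ can be chosen in $\Kl$ for any admissible $\lambda$.
\end{theorem}

\begin{proof}
Pointwise reachability is invariant under these transformations, so (i) implies (ii) by Lemma~\ref{lem:single}. Assume (ii). If $\p$ is a Lavrentiev set, Theorem~\ref{thm:main} gives the claim with $S=I$.

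Let $m\ge2$, let $\lambda$ be admissible, and take any $K\in\Kl$. We may assume $A+BK=\diag(\lambda_1,\dots,\lambda_n)$, so that the rows $b_i$ of $B$ vanish nowhere. The invertible elements form an open subset $\mathcal G$ of $C_{m,m}(\p)$. For $f\in C(\p)$ and $\eps>0$, the set
\[
\mathcal G_{i,f,\eps}:=\{S\in\mathcal G\mid\|f-b_iS\,p(\lambda_i)\|<\eps\text{ for some }p\in\C[z]^m\}
\]
is open. We show that it is dense in $\mathcal G$. Let $S\in\mathcal G$ and $b:=b_iS$. By Lemma~\ref{lem:frame}\,(ii), there is a $b'\in C_{1,m}(\p)$ such that $b$ and $b'$ are linearly independent everywhere. For small $s\in C(\p)$,
\[
S_s:=S\big(I+s|b|^{-2}b^*b'\big)\in\mathcal G\qquad\text{and}\qquad b_iS_s=b+sb' .
\]
We use $\lambda_i(\theta)$ as the parameter and apply Proposition~\ref{prop:approx} with $Y=\emptyset$. This gives arbitrarily small $s$ with $S_s\in\mathcal G_{i,f,\eps}$.

Now intersect these sets over all $i$, all $\eps=1/k$ and a countable dense set of functions $f$. By Lemma~\ref{lem:modes}\,(ii), applied to $(A+BK,BS)$ with zero feedback, every $S$ in this residual subset of $\mathcal G$ satisfies (i).
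\end{proof}

\section{Conclusions}\label{sec:conclusions}

A pointwise reachable continuous family over a compact planar set can be made uniformly ensemble reachable and exponentially stable by multiplication feedback as soon as its rank-one locus is a Lavrentiev set. This condition is also necessary if the kernel of $B$ is constant. For feedback combined with input transformations, Theorem~\ref{thm:equiv} gives a complete characterization.

If the kernel of $B$ varies, the condition is not necessary for every individual pair. For example, the systems in Corollary~\ref{cor:scalar} have $Z_B=\p$. A characterization of all pairs for which state feedback alone suffices remains open. Moreover, our feedbacks come from Baire's theorem and are only shown to be continuous. It would be of interest to know how regular they can be when $\p$ has interior points.

\section{Appendix}\label{sec:appendix}

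For a row $b\in C_{1,m}(\p)$, let $M(b)$ be the closure in $C(\p)$ of
\[
\{\theta\mapsto b(\theta)p(\theta)\mid p\in\C[z]^m\}.
\]
This subspace is invariant under multiplication by polynomials. It is the space $\mathcal R(A,b)$ of the scalar system with $A(\theta)=\theta$.

\begin{proposition}\label{prop:approx}
Let $b,b'\in C_{1,m}(\p)$, and let $Y$ be the compact set of all $\theta\in\p$ at which $b(\theta)$ and $b'(\theta)$ are linearly dependent. Then there is a residual set of $s\in C(\p)$ for which $M(b+sb')$ contains every $f\in C(\p)$ with $\supp f\cap\widehat Y=\emptyset$.
\end{proposition}

The choice $b=(1,0)$, $b'=(0,1)$ gives the following special case.

\begin{corollary}\label{cor:scalar}
For every nonempty compact $\p\subset\C$ there is a residual set of $g\in C(\p)$ for which $\C[z]+g\,\C[z]$ is dense in $C(\p)$. For these $g$, the system $\dot x=\theta x+u_1+g(\theta)u_2$ is uniformly ensemble reachable.
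\end{corollary}

Related density theorems, for rational coefficients, smooth $g$ and nowhere dense sets, are due to Trent and Wang \cite{TW} and to Carmona \cite{Carmona}. As in that theory, our basic tool is the Cauchy transform. We construct finite-dimensional spaces $\Psi_N$ that approximate continuous functions (Lemma~\ref{lem:kernels}), but are contained in the closed polynomial module generated by $1$ and a single function (Lemma~\ref{lem:extract}).

Let $Q\subset\C$ be an open square and $N\in\N$. Divide $Q$ into $N^2$ congruent squares $Q_j$ with side length $h$ and centres $a_j$. Let $D_j$ be the closed disc with centre $a_j$ and radius $r:=h/3$. These discs are pairwise disjoint and lie in $Q$. Define
\[
\psi_j(z):=\frac{\overline{z-a_j}}{\max\{r^2,|z-a_j|^2\}},\qquad
\Psi_N:=\operatorname{span}\{\psi_1,\dots,\psi_{N^2}\}.
\]
Each $\psi_j$ is continuous on $\C$, is bounded by $3/h$, and equals $1/(z-a_j)$ outside $D_j$. Let $\mathcal E_N$ be the set of all functions
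\begin{equation}\label{eq:g}
g=p+\sum_jc_j\psi_j\qquad\text{with }p\in\C[z]\text{ and all }c_j\in\C\setminus\{0\}.
\end{equation}

\begin{lemma}\label{lem:kernels}
\begin{enumerate}
\item[(i)] For every $\phi\in C_c(Q)$ there are $\omega_N\in\Psi_N$ that converge to $\phi$ uniformly on $\C$.
\item[(ii)] Let $L$ be a compact set with interior $Q$ and connected complement. For every $\phi\in C(L)$ there are $g_N\in\mathcal E_N$ that converge to $\phi$ uniformly on $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each claim says that the distance from $\phi$ to a sequence of sets tends to zero, so it passes to uniform limits. We may therefore assume $\phi\in C^1(\C)$, with compact support in $Q$ in case (i). With $dA$ denoting area measure, put
\[
\phi_Q(z):=\frac1\pi\int_Q\frac{\bar\partial\phi(\zeta)}{z-\zeta}\,dA(\zeta),\qquad
\omega_N:=\sum_j\Big(\frac1\pi\int_{Q_j}\bar\partial\phi\,dA\Big)\psi_j .
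\]
For every $z\in\C$,
\[
|\phi_Q(z)-\omega_N(z)|\le\frac{\sup_Q|\bar\partial\phi|}{\pi}\sum_j\int_{Q_j}\Big|\frac1{z-\zeta}-\psi_j(z)\Big|\,dA(\zeta).
\]
At most $25$ indices satisfy $|z-a_j|\le2h$. For each of them, $Q_j$ lies within distance $3h$ of $z$, so the integral is at most $6\pi h+3h$. For the other indices and $\zeta\in Q_j$, we have $|\zeta-a_j|\le h\le|z-\zeta|\le\frac32|z-a_j|$. The integrand is then
\[
\frac{|\zeta-a_j|}{|z-\zeta|\,|z-a_j|}\le\frac{3h}{2|z-\zeta|^2}\le\frac{3\sqrt h}{2|z-\zeta|^{3/2}} .
\]
The integral of $|z-\zeta|^{-3/2}$ over $Q$ is bounded independently of $z$. Hence $\omega_N\to\phi_Q$ uniformly on $\C$, and in particular $\phi_Q$ is continuous.

In case (i), the Cauchy--Pompeiu formula gives $\phi_Q=\phi$. In case (ii), it shows that $\phi-\phi_Q$ is holomorphic in $Q$. By Mergelyan's theorem there are polynomials $p_N\to\phi-\phi_Q$ on $L$, so $p_N+\omega_N\to\phi$ on $L$. An arbitrarily small change makes all coefficients of $\omega_N$ nonzero.
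\end{proof}

\begin{lemma}\label{lem:extract}
Let $M\subset C(\p)$ be a closed subspace that is invariant under multiplication by polynomials. Let $U\supset Q$ be a connected open set with compact complement. Suppose that $\beta_1,\beta_2\in M$ and $g\in\mathcal E_N$ satisfy $\beta_2=g\beta_1$ on $\p\cap U$. Then $\omega\beta_1\in M$ for all $\omega\in\Psi_N$.
\end{lemma}

\begin{proof}
Write $g$ as in \eqref{eq:g}. Let $q:=\prod_j(z-a_j)$, $q_j:=q/(z-a_j)$ and $\chi_j:=1-(z-a_j)\psi_j$. The function $\chi_j$ vanishes outside $D_j$. Since $q\psi_j=q_j(1-\chi_j)$, we have
\[
u:=q\beta_2-\Big(qp+\sum_jc_jq_j\Big)\beta_1=q(\beta_2-g\beta_1)-\sum_jc_jq_j\chi_j\beta_1 .
\]
The first expression shows that $u\in M$. The second shows that $u$ vanishes on $\p\setminus X$, where $X$ is the disjoint union of the compact sets $D_0:=\C\setminus U$ and $D_1,\dots,D_{N^2}$.

The complement of $X$ is a domain with finitely many disjoint closed discs removed, so it is connected. By Mergelyan's theorem, every function $H$ that is holomorphic near $X$ is a uniform limit of polynomials on $X$. Hence $Hu$, extended by zero to $\p\setminus X$, belongs to $M$. First take $H=-1/(c_jq_j)$ near one disc $D_j$, $j\ge1$, and $H=0$ near the rest of $X$. Then take $H=1/q$ near $D_0$ and $H=0$ near the discs. This yields
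\[
\chi_j\beta_1\in M\quad\text{for all }j,\qquad\beta_2-g\beta_1\in M .
\]
Consequently, the functions $\xi:=\sum_jc_j\psi_j\beta_1=g\beta_1-p\beta_1$ and $(z-a_j)\psi_j\beta_1=\beta_1-\chi_j\beta_1$ belong to $M$. By the latter, $q_k\psi_j\beta_1\equiv q_k(a_j)\psi_j\beta_1$ modulo $M$ for all $j,k$. Thus
\[
0\equiv q_k\xi\equiv c_kq_k(a_k)\psi_k\beta_1\pmod M .
\]
Since $c_kq_k(a_k)\ne0$, we conclude that $\psi_k\beta_1\in M$ for every $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Let $\Omega:=\C\setminus\widehat Y$, which is a connected, unbounded open set. It suffices to show that, for each $R\in\N$, the functions $s$ with the stated property are residual in the ball $\mathcal S:=\{s\in C(\p)\mid\|s\|<R\}$. Fix $R$, and fix a closed disc $\Delta\supset\p$.

\medskip
\emph{Step 1: Reduction to two generators near a square and a path.} Let $G\in C_{2,m}(\p)$ have the rows $b$ and $b'$. On $\p\cap\Omega$ it has the continuous right inverse $G^+:=G^*(GG^*)^{-1}$. Let $z_0\in\p\cap\Omega$ and $\delta:=1/(2+2R)$. Choose an open square $Q\ni z_0$ with $\overline Q\subset\Omega$ and a continuous function $\kappa\colon\C\to[0,1]$ such that
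\[
\kappa=1\ \text{ on }\overline Q,\qquad|G(\theta)G^+(z_0)-I|<\delta\ \text{ for }\theta\in\p\cap\supp\kappa .
\]
Let $\gamma$ be a simple polygonal arc in $\Omega$ that meets $\overline Q$ exactly in its initial point and ends outside $\Delta$. The compact set $L:=\overline Q\cup\gamma$ has interior $Q$. It is contractible, so its complement is connected by Borsuk's criterion.

Extend $G^+$ continuously from $\p\cap L$ to a function $W$ on $L$, and put $V_0:=\kappa G^+(z_0)+(1-\kappa)W$. Then $V_0$ is constant on $Q$, and $|GV_0-I|<\delta$ on $\p\cap L$. By Mergelyan's theorem there is a $V\in\C[z]^{m\times2}$ with $|GV-I|<\delta$ on $\p\cap L$. Write
\[
GV=\begin{pmatrix}\alpha_1&\alpha_2\\\alpha_1'&\alpha_2'\end{pmatrix},\qquad
\beta_k^s:=\alpha_k+s\alpha_k'\quad(k=1,2).
\]
As $\beta_1^s$ and $\beta_2^s$ are the entries of $(b+sb')V$, they belong to $M(b+sb')$. On $\p\cap L$ we have $\det(GV)\ne0$ and $|\beta_1^s-1|<1/2$ for all $s\in\mathcal S$.

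\medskip
\emph{Step 2: Functions supported in $Q$.} Let $\phi\in C_c(Q)$ and $\eps>0$. The set
\[
\mathcal S_{\phi,\eps}:=\{s\in\mathcal S\mid\|\phi-(b+sb')p\|<\eps\text{ for some }p\in\C[z]^m\}
\]
is open. To show that it is dense, fix $s\in\mathcal S$. Extend $\beta_2^s/\beta_1^s$ from $\p\cap L$ to a function $g\in C(L)$. By Lemma~\ref{lem:kernels}\,(ii), there are $g_N\in\mathcal E_N$ with $g_N\to g$ uniformly on $L$. The equation $\alpha_2+\sigma\alpha_2'=g_N(\alpha_1+\sigma\alpha_1')$ has the solution
\[
\sigma_N:=\frac{g_N\alpha_1-\alpha_2}{\alpha_2'-g_N\alpha_1'}
\]
wherever the denominator is nonzero. On $\p\cap L$ we have
\[
\alpha_2'-g\alpha_1'=\frac{\det(GV)}{\beta_1^s}\ne0,\qquad g\alpha_1-\alpha_2=s\,(\alpha_2'-g\alpha_1').
\]
So for large $N$, the function $\sigma_N$ is defined and continuous on a neighbourhood of $\p\cap L$ in $\p$, and $\eta_N:=\max_{\p\cap L}|\sigma_N-s|\to0$.

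Choose a continuous $\kappa_N\colon\p\to[0,1]$ that equals $1$ on a neighbourhood of $\p\cap L$ in $\p$ and is supported where $\sigma_N$ is defined and $|\sigma_N-s|<\eta_N+1/N$. Then
\[
s_N:=s+\kappa_N(\sigma_N-s)\longrightarrow s\quad\text{in }C(\p),
\]
and $\beta_2^{s_N}=g_N\beta_1^{s_N}$ on a neighbourhood of $\p\cap L$ in $\p$. By compactness, this identity holds on $\p\cap U_N$, where
\[
U_N:=\{z\mid\dist(z,L)<\rho_N\}\cup(\C\setminus\Delta)
\]
and $\rho_N>0$ is small. The open set $U_N$ contains $Q$ and has compact complement. It is connected because $L$ is connected and leaves $\Delta$. Lemma~\ref{lem:extract} now gives
\begin{equation}\label{eq:inclusion}
\omega\beta_1^{s_N}\in M(b+s_Nb')\qquad\text{for all }\omega\in\Psi_N .
\end{equation}

Extend $1/\beta_1^s$ from $\p\cap\overline Q$ to a continuous function $\tau$ on $\C$. Then $\phi\tau\in C_c(Q)$, and $\phi\tau\beta_1^s=\phi$ on $\p$. By Lemma~\ref{lem:kernels}\,(i), there are $\omega_N\in\Psi_N$ with $\omega_N\to\phi\tau$ uniformly on $\C$. It follows that $\omega_N\beta_1^{s_N}\to\phi$ in $C(\p)$. By \eqref{eq:inclusion}, $s_N\in\mathcal S_{\phi,\eps}$ for all large $N$, which proves density.

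\medskip
\emph{Step 3: Conclusion.} Countably many of the squares $Q$ from Step~1 cover $\p\cap\Omega$. For each of them choose a countable, uniformly dense subset of $C_c(Q)$. Intersect the sets $\mathcal S_{\phi,1/k}$ over all these $\phi$ and all $k\in\N$. For $s$ in this residual subset of $\mathcal S$, the closed space $M(b+sb')$ contains $\phi|_\p$ for every $\phi\in C_c(Q)$ and every chosen $Q$. By Tietze's theorem and a partition of unity, each $f\in C(\p)$ with $\supp f\subset\Omega$ is a finite sum of such functions.
\end{proof}

\end{document}
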